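\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Remp}{R_{\mathrm{emp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Worst-Case Generalization Gap of Least Squares with Operator-valued Kernels, and Its Dependence on the Trace}
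\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gap between the risk and the training error of regularized least squares when the responses are functions and the kernel is operator-valued. Kadri et al.\ bounded this gap through uniform stability, with no trace condition on the kernel. We determine its worst-case order. Let the kernel and the labels be bounded by one. For sample size $n$, regularization parameter $\lambda$ and confidence $1-\delta$, put $a=1/(\lambda n)$, $m=\min\{a,n\}$ and $t=\min\{\ln(1/\delta),n\}$. Over kernels with $\Tr K(x,x)\le\tau$, where $1\le\tau\le\infty$, the gap is of order
\[
\sqrt{(a+1/n)\,t}+at+a\min\{m,\ln(e+\tau m)\}.
\]
The upper bound holds for all $n$, $\lambda$, $\tau$ and $\delta\le1/2$. The matching lower bound holds for all $n$, $\lambda$, $\tau$ and every $\delta$ below a threshold that depends on $\tau$ only. Separable kernels obey the bound with $\tau=1$ even when their trace is infinite. Thus dropping the trace condition costs nothing for $\lambda\ge1/n$, whereas for $n^{-2}\le\lambda\ll 1/n$ it raises the gap from $a\ln a$ to $a^2$.
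\end{abstract}

\section{Introduction}

This paper is about supervised learning when each label is a function, or more generally an element of an infinite-dimensional Hilbert space $\Y$. A standard method is to choose an operator-valued kernel $K$, with reproducing kernel Hilbert space (RKHS) $\F$, and to compute from a sample $Z=(x_i,y_i)_{i=1}^n$ the function
\begin{equation}\label{eq:rls}
F_Z=\arg\min_{F\in\F}\ \frac1n\sum_{i=1}^n\|y_i-F(x_i)\|_\Y^2+\lambda\|F\|_\F^2 .
\end{equation}
We ask how far the risk $R$ of $F_Z$ can be from its training error $\Remp$.

The analysis of \eqref{eq:rls} by \citet{CD07} requires the operators $K(x,x)$ to have finite trace. This excludes kernels built from the identity or from a multiplication operator. \citet[Section~6.2]{Kadri16} showed that a bound on the operator norm is enough. If $\|K(x,x)\|\le\kappa^2$ and $\|y\|\le\sigma$, then with probability at least $1-\delta$,
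\begin{equation}\label{eq:kadri}
R-\Remp\le\sigma^2\Big(1+\frac{\kappa}{\sqrt\lambda}\Big)^2\left[\frac{4\kappa^2}{\lambda n}+\Big(\frac{8\kappa^2}{\lambda}+1\Big)\sqrt{\frac{\ln(1/\delta)}{2n}}\right].
\end{equation}
They noted that the rate is not optimal. Two questions follow. What is the optimal bound under these assumptions? And can a kernel of large trace really generalize worse than a scalar one? We answer both, for every value of $\lambda$.

Section~\ref{sec:related} reviews earlier work and lists our contributions. Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:main} states the results. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Two lemmas are proved in the appendices.

\section{Stability, Trace Conditions and Least Squares}\label{sec:related}

For this discussion take $\kappa=\sigma=1$, $\lambda\le1$, $a=1/(\lambda n)$ and $t=\ln(1/\delta)$.

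Inequality \eqref{eq:kadri} is of order $\lambda^{-2}\sqrt{t/n}$. It comes from the theorem of \citet{BE02}, applied with a stability constant of order $a/\lambda$ and a loss bound of order $1/\lambda$. That theorem was improved by \citet{FV19} and by \citet{BKZ20}. \citet{NN26a} removed the last logarithm, and \citet{NN26b} proved a version with a variance term. For \eqref{eq:rls} the latter gives a gap of order $\sqrt{at}+at/\lambda$, which is the best published bound we know of under the assumptions of \eqref{eq:kadri}. It tends to zero only if $\lambda\sqrt n\to\infty$. These stability bounds are optimal over the class of all uniformly stable algorithms \citep{NN26b}.

More is known for real labels. Leave-one-out arguments bound the expected risk at the price of a factor of order $(1+a)^2$ \citep{Zhang03,MR22}. Uniform convergence over a ball of the RKHS gives high-probability bounds with extra powers of $\ln n$ \citep{SST10}; see \citet{RK20} for finitely many outputs. \citet{VZ23} compare ridge regression, for $a$ bounded by a constant, with constrained least squares. They show by a coupon collector argument that the constrained estimator can lose a factor $\ln n$.

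Another line of work bounds the excess risk under source conditions. The trace condition was removed there for separable kernels by \citet{Li24}, and for stochastic gradient descent with general bounded kernels by \citet{YS25}. Those results concern a different quantity and use assumptions that we do not make.

Our contributions are the following.
\begin{itemize}
\item Under the assumptions of \eqref{eq:kadri}, we find the worst-case gap up to universal constants. For $t\le n$ it is $\sqrt{at}+at+a\min\{a,n\}$. Note that the quadratic term is not multiplied by $t$.
\item We find the dependence on the trace. For $a\le n$, a trace bound $\tau$ turns $a^2$ into $a\min\{a,\ln(e+\tau a)\}$, with no factor $\ln n$. To our knowledge this is new for scalar kernels too.
\item We show that all separable kernels behave like scalar ones, and we construct nonseparable kernels for which the term $a^2$ is attained. The same construction makes weakly regularized least squares fail on noise-free data.
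\end{itemize}

The proofs borrow several ideas. Symmetrization by a second sample goes back to Vapnik and Chervonenkis. From quantum query complexity we take the polynomial method \citep{BBCMW01} and the hybrid argument \citep{BBBV97}. We also use the coupling of \citet{Marton96}, and we select influential coordinates as in the junta theorem of \citet{Friedgut98}. Example~\ref{ex:log} is a coupon collector construction in the spirit of \citet{VZ23}. Example~\ref{ex:square} is built from flows on a lattice of subsets, as are the learning graphs of \citet{Belovs12}.

\section{Notations and Conventions}\label{sec:notation}

The input space $\X$ and the output space $\Y$ are separable infinite-dimensional real Hilbert spaces, such as $L^2$ spaces. Kernels are nonnegative and Mercer, meaning that $\F$ consists of continuous functions, and $\F$ is separable. The reproducing property reads $\ip{F}{K(\cdot,x)y}_\F=\ip{F(x)}{y}_\Y$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm, and $A\preceq B$ means that $B-A$ is positive. A contraction is an operator of norm at most one. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

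Let $\epsilon$ be uniform on $\{-1,1\}^n$. A function $f$ of $\epsilon$ with values in a Hilbert space is a multilinear polynomial, whose degree we denote by $\deg f$. We put $\|f\|_p=(\E\|f\|^p)^{1/p}$ and write $f=\E_if+\epsilon_i\partial_if$, where $\E_if$ and $\partial_if$ do not depend on $\epsilon_i$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_i\|\partial_if\|_2^2\le(\deg f)\,\|f\|_2^2 .
\end{equation}
We use two published inequalities. The first is hypercontractivity \citep[Theorem~9.21]{OD14}, which passes from real-valued to Hilbert-valued functions by Minkowski's inequality:
\begin{equation}\label{eq:hyper}
\|f\|_8^2\le7^{\deg f}\|f\|_2^2 .
\end{equation}
The second is Hoeffding's inequality for fixed vectors $u_i$ in a Hilbert space \citep{Pinelis94}:
\begin{equation}\label{eq:pinelis}
\Prob\Big(\big\|\textstyle\sum_i\epsilon_iu_i\big\|^2>2s\sum_i\|u_i\|^2\Big)\le2e^{-s},\qquad s>0.
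\end{equation}

\section{Generalization Analysis}\label{sec:main}

The sample $Z$ is drawn i.i.d.\ from a distribution on $\X\times\Y$. With $(x,y)$ an independent draw, set
\[
R=\E\big[\|y-F_Z(x)\|^2\,\big|\,Z\big],\qquad \Remp=\frac1n\sum_{i=1}^n\|y_i-F_Z(x_i)\|^2 .
\]

\begin{assumption}\label{as:K}
$\|K(x,x)\|\le\kappa^2$ for all $x\in\X$.
\end{assumption}

\begin{assumption}\label{as:y}
There is $F^*\in\F$ such that $\|y-F^*(x)\|^2+\lambda\|F^*\|_\F^2\le\sigma^2$ almost surely.
\end{assumption}

With $F^*=0$ these are the assumptions of \eqref{eq:kadri}. Allowing $F^*\ne0$ makes $\sigma$ small when the data are nearly noise-free.

\begin{definition}[Type of a kernel]
Let $\tau\in[1,\infty]$. A kernel satisfying Assumption~\ref{as:K} has \emph{type} $\tau$ if $\Tr K(x,x)\le\tau\kappa^2$ for all $x$, or if it is \emph{separable}, that is, $K(x,x')=K_0(x,x')T$ for a scalar kernel $K_0$ and a bounded positive operator $T$.
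\end{definition}

Every bounded kernel has type $\infty$. The identity, multiplication and integral kernels of \citet{Kadri16} are separable, so they have type $1$. We use the following quantities throughout:
\begin{gather*}
a=\frac{\kappa^2}{\lambda n},\qquad b=a+\frac1n,\qquad m=\min\{a,n\},\qquad t=\min\{\ln(1/\delta),n\},\\
d_\tau=\min\{m,\ln(e+\tau m)\},\qquad \Gamma_\tau=\sqrt{bt}+a\,(t+d_\tau).
\end{gather*}

\begin{theorem}[Upper bound]\label{th:upper}
Let $n\ge1$, $\lambda>0$, $\tau\in[1,\infty]$ and $0<\delta\le1/2$. If Assumptions~\ref{as:K} and~\ref{as:y} hold and $K$ has type $\tau$, then with probability at least $1-\delta$,
\[
|R-\Remp|\le C\sigma^2\,\Gamma_\tau .
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:upper}.\end{proof}

Put $\delta_\infty=e^{-27}$, and $\delta_\tau=\delta_\infty/\sqrt{\ln(e\tau)}$ for finite $\tau$.

\begin{theorem}[Lower bound]\label{th:lower}
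Let $n\ge1$, $\lambda,\kappa,\sigma>0$, $\tau\in[1,\infty]$ and $0<\delta\le\delta_\tau$. There are a kernel with $\|K(x,x)\|\le\kappa^2$ and $\Tr K(x,x)\le\tau\kappa^2$, and a distribution with $\|y\|\le\sigma$, such that with probability at least $\delta$,
\[
R-\Remp\ge c\,\sigma^2\,\Gamma_\tau .
\]
For $\tau=1$ the kernel can be taken separable.
\end{theorem}
\begin{proof}See Section~\ref{sec:lower}.\end{proof}

Table~\ref{tab} displays the resulting regimes. At a fixed confidence level, the worst-case gap tends to zero as $n\to\infty$ if and only if $\lambda n\to\infty$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $1/n\le a\le1$ & $1\le a\le n$ & $a\ge n$\\
\midrule
scalar or separable kernels & $\sqrt a$ & $a\ln(e+a)$ & $a\ln(e+n)$\\
all bounded kernels & $\sqrt a$ & $a^2$ & $an$\\
\bottomrule
\end{tabular}
\caption{Order of the worst-case value of $(R-\Remp)/\sigma^2$ for a fixed $\delta\le\delta_\infty$.}\label{tab}
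\end{table}

Weak regularization, $a\gg1$, is natural when there is no noise. In that setting the two rows of the table separate success from failure.

\begin{corollary}[Noise-free data]\label{cor}
Suppose that $y=F^*(x)$ with $\|F^*\|_\F\le1$, and that $K$ has type $\tau$. For $\delta\le1/2$, with probability at least $1-\delta$,
\[
R\le C\big(\lambda+\kappa^2(t+d_\tau)/n\big).
\]
Conversely, if $m\ge1536$, there is such a problem of type $\infty$ for which $R\ge c\kappa^2m/n$ with probability at least $3/4$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:upper} with $\sigma^2=\lambda$, and use $\Remp\le\lambda$ and $\sqrt{bt}\le2+at$. The converse is Example~\ref{ex:noisefree}.
\end{proof}

For $\lambda\le\kappa^2/n^2$, the risk of every separable kernel is therefore $O(\kappa^2\ln n/n)$, while that of a general bounded kernel can be of order $\kappa^2$.

\begin{remark}\label{rem:window}
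For finite $\tau$ and $\delta_\tau<\delta\le\delta_\infty$, our bounds do not match exactly. The proof of Theorem~\ref{th:lower} shows that in this range they differ by a factor of at most $C\ln\ln(e^2\tau)$.
\end{remark}

\section{Block Operator Kernel Matrices with Random Signs}\label{sec:upper}

From now on $\kappa=\sigma=1$. This is achieved by dividing $K$ and $\lambda$ by $\kappa^2$, and the labels by $\sigma$. Comparing $F_Z$ with $F^*$ shows that, for a sample of any size, the minimum in \eqref{eq:rls} is at most $1$. So $\|F_Z\|_\F$ and $\|F^*\|_\F$ are at most $\lambda^{-1/2}=\sqrt{na}$, and almost surely, at training points as well as at new points,
\begin{equation}\label{eq:loss}
\|y-F_Z(x)\|^2\le(1+2\sqrt{na})^2\le5nb .
\end{equation}

We first express the gap through one vector $(I+M)^{-1}\zeta_0$, where $M$ is a random self-adjoint contraction. In infinite dimension $M$ may always have spectrum close to $-1$. We therefore bound only the part of that spectrum which $\zeta_0$ sees, by isolating it with polynomials.

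\subsection{An Identity for the Symmetrized Gap}

Draw $2n$ independent examples $z_i^+,z_i^-$ and independent signs $\epsilon$. Take $Z=(z_i^{\epsilon_i})_i$, and let $R'$ be the average loss of $F_Z$ on the other $n$ examples. Until the proof of Theorem~\ref{th:upper}, the $2n$ examples are fixed and only $\epsilon$ is random.

On $\Y^{2n}$, let $\Pi_i^\pm$ be the coordinate projections, and put
\[
\Pi_i=\Pi_i^++\Pi_i^-,\qquad D_i=\Pi_i^+-\Pi_i^-,\qquad D=\sum_i\epsilon_iD_i,\qquad P=(I+D)/2 .
\]
Then $D^2=I$, and $P$ projects onto the training coordinates. For a positive contraction $H$ we write
\[
M_H=H^{1/2}DH^{1/2}.
\]
Let $V:\F\to\Y^{2n}$ be evaluation at the $2n$ inputs, and let $\K=VV^*$ be the block operator kernel matrix. It is positive with diagonal blocks of norm at most one, so $\|\Pi_i\K\Pi_i\|\le2$. Let $\y\in\Y^{2n}$ be the vector of labels, and define
\begin{gather*}
\bar H=a\K(2+a\K)^{-1},\qquad \bar M=M_{\bar H},\qquad \g_0=(I-\bar H)\y,\\
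\zeta_0=\bar H^{1/2}D\g_0,\qquad \zeta=(I+\bar M)^{-1}\zeta_0,\qquad J=\ip{\zeta}{\zeta_0}=\ip{\zeta}{(I+\bar M)\zeta}.
\end{gather*}
The inverse exists because $\|\bar M\|\le\|\bar H\|<1$. Neither $\bar H$ nor $\g_0$ depends on $\epsilon$.

\begin{lemma}\label{lem:identity}
We have
\[
n(R'-\Remp)=-\ip{\g_0}{D\g_0}+J+\|\zeta\|^2 .
\]
Moreover $0\le J\le4n$, $\|\g_0\|^2\le2n$, $\|\Pi_i^\pm\g_0\|^2\le5nb$ and $\E\|\zeta_0\|^2\le2an$.
\end{lemma}

\begin{proof}
Let $\g=\y-VF_Z$, so that $n(R'-\Remp)=-\ip{\g}{D\g}$. The normal equation is $F_Z=aV^*P\g$. Hence $\y=\g+a\K P\g$, and multiplying by $I-\bar H=(I+a\K/2)^{-1}$ gives
\begin{equation}\label{eq:g}
\g+\bar HD\g=\g_0 .
\end{equation}
Applying $\bar H^{1/2}D$ shows that $\zeta=\bar H^{1/2}D\g$, so $\g=\g_0-\bar H^{1/2}\zeta$. Therefore
\[
\ip{\g}{D\g}=\ip{\g_0}{D\g_0}-2J+\ip{\zeta}{\bar M\zeta}=\ip{\g_0}{D\g_0}-J-\|\zeta\|^2 .
\]

The same normal equation shows that $\g_0$ is the residual vector of the solution $\frac a2V^*\g_0$ of \eqref{eq:rls} on all $2n$ examples. So \eqref{eq:loss} bounds its coordinates. Also $\ip{\y}{\g_0}=\|\g_0\|^2+\frac a2\ip{\g_0}{\K\g_0}$ is $2n$ times the minimum of that problem, so $\|\g_0\|^2\le\ip{\y}{\g_0}\le2n$. Likewise $\ip{\y}{P\g}=\|P\g\|^2+a\ip{P\g}{\K P\g}\ge0$. By \eqref{eq:g},
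\[
\ip{\g_0}{D\g}=\ip{\y}{D\g-\bar HD\g}=2\ip{\y}{P\g}-\ip{\y}{\g_0}\ge-2n,
\]
and thus $J=\ip{\g_0-\g}{D\g_0}\le4n$. Finally $\bar H\preceq a\K/2$ gives $\|\Pi_i\bar H\Pi_i\|\le a$, so $\E\|\zeta_0\|^2=\sum_i\|\bar H^{1/2}D_i\g_0\|^2\le2an$.
\end{proof}

\subsection{Three Lemmas}

The first lemma is deterministic. It says that a vector on which $I+\bar M$ is small is detected by the powers of $M_H$, for any $H$ comparable with $\bar H$.

\begin{lemma}\label{lem:compare}
Let $H$ be a positive contraction with $I-H\preceq\Lambda(I-\bar H)$, where $\Lambda\ge1$. For every $Q\in\Y^{2n}$ and every integer $k\ge1$,
\[
\|Q\|^2\le144\Lambda\ip{Q}{(I+\bar M)Q}\qquad\text{or}\qquad\|Q\|\le2^k\|M_H^kQ\| .
\]
\end{lemma}

\begin{proof}
Suppose that $\|Q\|=1$ and $\eta:=\ip{Q}{(I+\bar M)Q}<1/(144\Lambda)$. We have
\[
\eta=\ip{Q}{(I-\bar H)Q}+\tfrac12\|(I+D)\bar H^{1/2}Q\|^2 .
\]
Since $(1-\sqrt u)^2\le1-u$ on $[0,1]$, it follows that $\|Q-\bar H^{1/2}Q\|\le\sqrt\eta$ and $\|Q-H^{1/2}Q\|\le\sqrt{\Lambda\eta}$. Hence $\|(I+D)Q\|\le\sqrt{2\eta}+2\sqrt\eta\le4\sqrt\eta$. The decomposition
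\[
M_HQ+Q=H^{1/2}D(H^{1/2}Q-Q)+H^{1/2}(I+D)Q+(Q-H^{1/2}Q)
\]
gives $\|M_HQ+Q\|\le6\sqrt{\Lambda\eta}\le1/2$. So $\|M_HQ\|\ge1/2$, and Jensen's inequality for the spectral measure of $M_H$ gives $\|M_H^kQ\|\ge2^{-k}$.
\end{proof}

In the next two lemmas, $H$ is a positive contraction that does not depend on $\epsilon$, and $\|\Pi_iH\Pi_i\|\le h$ for all $i$, with $h>0$. We put $G_i=\Pi_iH^{1/2}$, so that
\[
M_H=\sum_i\epsilon_iG_i^*D_iG_i,\qquad\sum_iG_i^*G_i\preceq I,\qquad\|G_i\|^2\le h .
\]
For a function $Q:\{-1,1\}^n\to\Y^{2n}$, let $L(Q)^2=\sum_i\E\|G_i\partial_iQ\|^2$.

\begin{lemma}\label{lem:degree}
For all functions $Q,U:\{-1,1\}^n\to\Y^{2n}$ and all $k\ge1$,
\begin{gather}
\E\ip{U}{M_HQ}\le L(U)\|Q\|_2+\|U\|_2L(Q),\label{eq:ibp}\\
\|M_H^kQ\|_2^2\le\big(4h(k+\deg Q)\big)^k\|Q\|_2^2 .\label{eq:degree}
\end{gather}
\end{lemma}

\begin{proof}
Averaging the $i$th term over $\epsilon_i$ gives
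\[
\E\ip{U}{M_HQ}=\sum_i\E\big[\ip{G_i\partial_iU}{D_iG_i\E_iQ}+\ip{G_i\E_iU}{D_iG_i\partial_iQ}\big].
\]
Now $\sum_i\E\|G_i\E_iQ\|^2\le\sum_i\E\|G_iQ\|^2\le\|Q\|_2^2$, and similarly for $U$. So \eqref{eq:ibp} follows from the Cauchy--Schwarz inequality. By \eqref{eq:parseval}, $L(Q)^2\le h(\deg Q)\|Q\|_2^2$. Taking $U=M_HQ$, whose degree is at most $1+\deg Q$, we get $\|M_HQ\|_2\le2\sqrt{h(1+\deg Q)}\,\|Q\|_2$. Iteration gives \eqref{eq:degree}.
\end{proof}

Inequality \eqref{eq:degree} is useful for degrees up to order $1/h$. Under a trace bound we can reach degrees that are exponential in $1/h$, for polynomials of the following kind.

\begin{definition}[Word]
Let $u\in\Y^{2n}$ and contractions $U_1,\dots,U_r$ be given, none of them depending on $\epsilon$. Put $\psi_0=u$ and $\psi_j=U_jD\psi_{j-1}$. We call $\psi_r$ a \emph{word} of length $r$ starting from $u$, and $\psi_0,\dots,\psi_{r-1}$ its \emph{stages}.
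\end{definition}

\begin{lemma}\label{lem:word}
There is a universal constant $c_0\in(0,2^{-9}]$ with the following property. Suppose that $\Tr(\Pi_iH\Pi_i)\le\tau$ for all $i$, where $\tau\ge1$. Let $Q$ be a word of length $r\ge1$ starting from $u$. If the integer $k\ge1$ satisfies $hk\le c_0$ and $\tau r\le2^k$, then
\[
\|M_H^kQ\|_2\le8^{-k}\|u\| .
\]
The same holds if $H=H_0\otimes I$ on $\Y^{2n}=\R^{2n}\otimes\Y$ and the traces are taken on the factor $\R^{2n}$ only.
\end{lemma}
\begin{proof}See Appendix~\ref{app:word}.\end{proof}

\subsection{The Resolvent Bound}

\begin{proposition}\label{prop:resolvent}
Let $K$ have type $\tau$, and suppose that $d_\tau<n$ and $\delta\le1/2$. Let $k=\lceil C_1(t+d_\tau)\rceil$, where $C_1$ is a large enough universal constant. With probability at least $1-4^{-k}$ over $\epsilon$,
\[
\|\zeta\|^2\le C(1+ak)J+Can .
\]
\end{proposition}

\begin{proof}
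\emph{Comparison operators.} If $K=K_0T$ is separable, normalize so that $\|T\|=1$, and let $\K'$ be the block matrix of the kernel $K_0I$. Traces and Hilbert--Schmidt norms are then taken on the factor $\R^{2n}$. Otherwise let $\K'=\K$. In both cases $\K\preceq\K'$. Put $q=\lceil\sqrt{1+ak}\,\rceil$, and for $j\ge0$ define
\[
q_j=2^jq,\qquad k_j=2^jk,\qquad h_j=c_0/k_j,\qquad H_j=h_j\K'(2+h_j\K')^{-1},\qquad M_j=M_{H_j}.
\]
Since $H_j\preceq h_j\K'/2$, we have $\|\Pi_iH_j\Pi_i\|\le h_j$ and $\Tr(\Pi_iH_j\Pi_i)\le\tau$. Moreover
\[
I-H_j\preceq(I+h_j\K/2)^{-1}\preceq\Lambda_j(I-\bar H),\qquad\Lambda_j:=1+a/h_j\le C2^jq^2 .
\]
As $d_\tau<n$, one of three cases occurs:
\[
\text{(A) } d_\tau=a,\qquad\text{(B) } d_\tau=\ln(e+\tau a)\le a,\qquad\text{(C) } d_\tau=\ln(e+\tau n).
\]

\emph{Case} (C). Apply \eqref{eq:degree} to the columns of $H_0^{1/2}$. This gives
\[
\E\|M_0\|^{2k+2}\le\E\|M_0^kH_0^{1/2}\|_\HS^2\le(4c_0)^kn\tau .
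\]
So $\Prob(\|M_0\|\ge1/2)\le4n\tau\,32^{-k}\le4^{-k}$. If $\|M_0\|<1/2$, the second alternative of Lemma~\ref{lem:compare} fails for every $Q\neq0$. Then $\|\zeta\|^2\le144\Lambda_0J$, as required.

\emph{Filters for cases} (A) \emph{and} (B). We use polynomials $\phi_j$ that satisfy, for $v\in(0,2]$,
\begin{equation}\label{eq:filter}
0\le\phi_j(v)\le\min\{1,\,4(q_j^2v)^{-2}\},\qquad\phi_j(v)\ge1/7\ \text{ if }v\le q_j^{-2}.
\end{equation}
We put $Q_j=\phi_j(I+\bar M)\zeta_0$ and claim that
\begin{equation}\label{eq:claim}
\|M_j^{k_j}Q_j\|_2^2\le2an\,64^{-k_j}\qquad\text{and}\qquad q_j^2\le2^{k_j}.
\end{equation}

In case (A), take $\phi_j(2\sin^2\theta)=\big(\sin(q_j\theta)/(q_j\sin\theta)\big)^4$ for $\theta\in(0,\pi/2]$. This is the square of a normalized Fej\'er kernel, and it is a polynomial of degree $2q_j-2$ in $v$. The upper bounds in \eqref{eq:filter} are immediate. If $v\le q_j^{-2}$, then $q_j\theta\le\pi/2$, so $\phi_j(v)\ge(2/\pi)^4\ge1/7$. Since $k\ge C_1(a+\ln2)$, we have $2q\le k$. Hence $\deg Q_j\le2q_j\le k_j$. Now \eqref{eq:claim} follows from \eqref{eq:degree}, because $8c_0\le1/64$ and $\|Q_j\|_2^2\le\|\zeta_0\|_2^2\le2an$.

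In case (B), take $\phi_j(v)=(1-v/2)^{q_j^2}$. Then \eqref{eq:filter} follows from $w^2e^{-w/2}\le4$ for $w\ge0$ and from Bernoulli's inequality. The vector $Q_j$ is a convex combination of the vectors
\[
\pm\bar M^l\zeta_0=\pm\bar H^{1/2}D(\bar HD)^l\g_0,\qquad0\le l\le q_j^2,
\]
which are words of length $l+1$ starting from $\pm\g_0$. Here $a\ge1$, so $\tau(q^2+1)\le10k\tau a\le10ke^{k/C_1}\le2^k$. Hence $\tau(q_j^2+1)\le4^j2^k\le2^{k_j}$. Lemma~\ref{lem:word} and $\|\g_0\|^2\le2n\le2an$ give \eqref{eq:claim}.

\emph{Summing over scales.} Put $e_j=4^{k_j}\|M_j^{k_j}Q_j\|^2$. By \eqref{eq:claim}, $\E\sum_jq_j^4e_j\le2an\sum_j4^{-k_j}\le4an\,4^{-k}$. So with probability at least $1-4^{-k}$,
\begin{equation}\label{eq:errors}
\sum_jq_j^4e_j\le4an .
\end{equation}
Let $\nu$ be the spectral measure of $I+\bar M$ at $\zeta_0$. It lives on $(0,2]$, with $J=\int v^{-1}d\nu$ and $\|\zeta\|^2=\int v^{-2}d\nu$. Lemma~\ref{lem:compare} applied to $Q_j$ gives
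\[
\int\phi_j^2\,d\nu\le144\Lambda_j\int v\,\phi_j^2\,d\nu+e_j .
\]
The range $v\le1/(288\Lambda_j)$ contributes at most $\frac12\int\phi_j^2d\nu$ to the right side. On the remaining range, \eqref{eq:filter} gives $v\phi_j^2\le16q_j^{-8}v^{-3}\le C\Lambda_j^2q_j^{-8}v^{-1}$. Therefore
\[
\nu\big((0,q_j^{-2}]\big)\le49\int\phi_j^2\,d\nu\le C\big(\Lambda_j^3q_j^{-8}J+e_j\big).
\]
Since $\Lambda_j^3q_j^{-4}\le C2^{-j}q^2$, we conclude from \eqref{eq:errors} that
\[
\|\zeta\|^2\le q^2J+\sum_{j\ge0}q_{j+1}^4\,\nu\big((0,q_j^{-2}]\big)\le Cq^2J+Can .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
If $t=n$ or $d_\tau=n$, then $\Gamma_\tau\ge nb/2$, and \eqref{eq:loss} suffices. Otherwise $t=\ln(1/\delta)$, and Proposition~\ref{prop:resolvent} applies. By \eqref{eq:pinelis} and Lemma~\ref{lem:identity}, $\|\zeta_0\|^2\le4akn$ with probability at least $1-2e^{-k}$. Suppose that this bound and that of the proposition both hold. Then
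\[
J+\|\zeta\|^2\le Cakn .
\]
Indeed, for $ak\ge1$ this follows from $J\le4n$. For $ak<1$, inserting $J\le\|\zeta_0\|\|\zeta\|$ into the proposition gives $\|\zeta\|^2\le C\|\zeta_0\|^2+Can$, which implies the same bound.

Next, $\ip{\g_0}{D\g_0}=\sum_i\epsilon_i(\|\Pi_i^+\g_0\|^2-\|\Pi_i^-\g_0\|^2)$. The squares of the coefficients sum to at most $5nb\cdot2n$. By \eqref{eq:pinelis}, $|\ip{\g_0}{D\g_0}|\le n\sqrt{20b\ln(8/\delta)}$ with probability at least $1-\delta/4$. Since $4^{-k}+2e^{-k}\le\delta/4$, Lemma~\ref{lem:identity} shows that
\[
\Prob\big(|R'-\Remp|>C\Gamma_\tau\big)\le\delta/2 .
\]
This holds conditionally on the $2n$ examples, and hence unconditionally.

Given $Z$, the variable $R'$ is an average of $n$ i.i.d.\ terms in $[0,5nb]$ with mean $R$. Its variance is at most $5bR$, so $|R'-R|\le\sqrt{10bR}$ with conditional probability at least $1/2$. Consequently $|R-\Remp|\le C\Gamma_\tau+\sqrt{10bR}$ with probability at least $1-\delta$. As $R\le1+|R-\Remp|$, this implies $|R-\Remp|\le C(\Gamma_\tau+\sqrt b+b)$. It remains to note that $b\le a+\sqrt b\le C\Gamma_\tau$.
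\end{proof}

\section{Kernels That Attain the Bound}\label{sec:lower}

Each example uses finitely many inputs and linear contractions $\Phi_x$ from a finite-dimensional Hilbert space $\mathcal H$ into a finite-dimensional subspace of $\Y$. We place the inputs at distinct points of $\X$ and extend $x\mapsto\Phi_x$ with continuous $[0,1]$-valued bump functions of disjoint supports. The kernel $K(x,x')=\Phi_x\Phi_{x'}^*$ is then Mercer, with $\|K(x,x)\|\le1$ and $\Tr K(x,x)\le\operatorname{rank}\Phi_x$. The solution of \eqref{eq:rls} is $F_Z(x)=\Phi_x\hat w$, where $\hat w$ minimizes $\frac1n\sum_i\|y_i-\Phi_{x_i}w\|^2+\lambda\|w\|^2$ over $\mathcal H$.

\subsection{Scalar Kernels}

In the first two examples the outputs lie on one line of $\Y$. So the kernels are separable and have trace at most one.

\begin{example}[The terms $\sqrt{bt}+at$]\label{ex:conf}
Let $\delta\le\delta_\infty$. There are two inputs, with probabilities $p$ and $1-p$. Let $\hat p$ be the empirical frequency of the first. For each $\pi\in(0,1/2]$ we can choose $p$ so that, with probability at least $\delta$,
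\begin{equation}\label{eq:binomial}
\hat p\le\pi\qquad\text{and}\qquad p-\hat p\ge\tfrac13\max\{\sqrt{\pi t/n},\,t/n\}.
\end{equation}
If $t>n\pi$, take $p=t/(2n)$; then $\Prob(\hat p=0)\ge e^{-2pn}\ge\delta$. If $t\le n\pi$, then $t=\ln(1/\delta)\ge27$, and we take $p=\pi$. We use the reverse Chernoff bound of \citet{KY15}: if $p,\eta\in(0,1/2]$ and $\eta^2pn\ge3$, then $\Prob(\hat p\le(1-\eta)p)\ge\exp(-9\eta^2pn)$. With $\eta^2=t/(9n\pi)$ it gives \eqref{eq:binomial}.

If $\lambda>1/72$, take $K=0$, labels $1$ and $0$, and $\pi=1/2$. The gap is $p-\hat p\ge\frac15\sqrt{t/n}$. This is at least $c(\sqrt{bt}+at)$, because $a<72/n$ and $t\le n$.

If $\lambda\le1/72$, take $\mathcal H=\R$, features $1$ and $\sqrt\lambda$, labels $0$ and $1$, and $\pi=\lambda$. On the event \eqref{eq:binomial},
\[
\hat w=\frac{(1-\hat p)\sqrt\lambda}{(1-\hat p)\lambda+\hat p+\lambda}\in\Big[\frac1{6\sqrt\lambda},\frac1{\sqrt\lambda}\Big].
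\]
Hence
\[
R-\Remp=(p-\hat p)\big(\hat w^2-(1-\sqrt\lambda\,\hat w)^2\big)\ge\frac{p-\hat p}{72\lambda}\ge\frac{\max\{\sqrt{at},at\}}{216}.
\]
Since $b\le2a$, this is again at least $c(\sqrt{bt}+at)$.
\end{example}

\begin{example}[The term $a\ln m$]\label{ex:log}
Let $m$ exceed a large universal constant. Put $N=\lfloor\sqrt m\rfloor$ and define $p$ by $(1-p)^n=1/N$. Then $\frac{\ln N}{2n}\le p\le\frac{\ln N}n$ and $Np\le1/16$. Take $\mathcal H=\R^N$. Each input $j\in\{1,\dots,N\}$ has probability $p$, label $0$, and the $j$th basis vector as its feature. The input $0$ has the remaining probability, label $1$, and feature $\sqrt\lambda\,(1,\dots,1)$, whose norm is at most one. If input $j$ occurs $n_j$ times, the normal equations give
\[
\hat w_j=\frac{n_0\sqrt\lambda}{(1+n_0\lambda\Sigma)(n_j+1/a)},\qquad\Sigma=\sum_{j=1}^N\frac1{n_j+1/a}.
\]
Let $W$ count the indices $j\ge1$ with $n_j=0$. Then $\E W=1$ and $\E W^2=1+N(N-1)(1-2p)^n\le2$, so $\Prob(W\ge1)\ge1/2$. By Markov's inequality, the events $W>8$ and $n_0<n/2$ each have probability at most $1/8$. So with probability at least $1/4$ we have $1\le W\le8$ and $n_0\ge n/2$.

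On this event $\Sigma\le8a+N\le9a$, and an unseen index $j$ has $\hat w_j\ge1/(20\sqrt\lambda)$. Thus $R\ge p\hat w_j^2\ge a\ln N/800$. Since $\Remp\le1$, the gap is at least $ca\ln(e+m)$.
\end{example}

\subsection{A Nonseparable Kernel}

Fix an integer $1\le s\le n$ and an even integer $N\ge4s$. An input is a subset $x$ of $\{1,\dots,N\}$ that contains each element independently with probability $1-2^{-1/n}$. Let $A$ be the set of elements that belong to no training input. It is a uniformly random subset. Call the sample \emph{balanced} if $\big||A|-N/2\big|\le N/(8s)$. We use two values of $N$:
\begin{equation}\label{eq:choices}
\begin{aligned}
N&=4s:&\Prob(\text{balanced})&\ge(8s)^{-1/2},&\tbinom Ns&\le16^s;\\
N&=64s^2:&\Prob(\text{balanced})&\ge3/4,&\tbinom Ns&\le(64es)^s.
\end{aligned}
\end{equation}
The first probability is bounded by the central binomial term, and the second by Chebyshev's inequality.

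Let $\mathcal H$ be the space of real functions $f$ on the subsets $S$ of size at most $s$ such that
\begin{equation}\label{eq:flow}
f(S)=\frac1{|S|+1}\sum_{j\notin S}f(S\cup\{j\})\qquad\text{whenever }|S|<s .
\end{equation}
Its dimension is $\binom Ns$. Put $B_k=\binom{N/2}k$, $\rho_0=1$ and $\rho_k=B_k/\sqrt{ks}$ for $1\le k\le s$. Define
\[
\|f\|^2=\sum_S\rho_{|S|}f(S)^2,\qquad\Psi_xf=\Big(\sqrt{\rho_{|S|}}\,f(S)\,\mathbf 1\{S\cap x\ne\emptyset\}\Big)_S .
\]
Then $f(\emptyset)^2+\|\Psi_xf\|^2\le\|f\|^2$. Write $\mathcal S(f)=\sum_{i=1}^n\|\Psi_{x_i}f\|^2$ and $\mathcal T(f)=\E_x\|\Psi_xf\|^2$.

\begin{lemma}\label{lem:flow}
If the sample is balanced, then:
\begin{enumerate}
\item[(i)] some $f_A\in\mathcal H$ has $f_A(\emptyset)=1$, $\mathcal S(f_A)=0$ and $\|f_A\|^2\le6$;
\item[(ii)] every $f\in\mathcal H$ with $64s\,\mathcal S(f)\le f(\emptyset)^2$ has $\mathcal T(f)\ge sf(\emptyset)^2/(24n)$.
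\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:flow}.\end{proof}

In the next two examples, $1\le s\le m/1536$ and the sample is balanced.

\begin{example}[The term $as$]\label{ex:square}
Let $\gamma=\sqrt{24\lambda}\le1$ and $\Phi_xf=(\gamma f(\emptyset),\Psi_xf)$, and give every input the label $(1,0)$. The objective at $f_A/\gamma$ is at most $6\lambda/\gamma^2=1/4$. So the minimizer $\hat f$ satisfies
\[
\Remp\le\frac14,\qquad\mathcal S(\hat f)\le\frac n4,\qquad\hat f(\emptyset)^2\ge\frac1{4\gamma^2}=\frac{na}{96}.
\]
As $s\le a/1536$, Lemma~\ref{lem:flow}(ii) applies and gives $R\ge\mathcal T(\hat f)\ge as/2304\ge2/3$. Hence $R-\Remp\ge as/4608$.
\end{example}

\begin{example}[Noise-free data]\label{ex:noisefree}
Let $\Phi_x=\Psi_x$ and $y=\Psi_xf^*$, where $f^*$ represents the functional $f\mapsto f(\emptyset)$. Note that $\|f^*\|\le1$. The error $f=f^*-\hat f$ minimizes $a\mathcal S(f)+\|f\|^2-2f(\emptyset)$. At the minimizer $a\mathcal S(f)+\|f\|^2=f(\emptyset)$, so the minimum is $-f(\emptyset)$. Comparison with $f_A/6$ gives $f(\emptyset)\ge1/6$, and therefore $\mathcal S(f)\le6f(\emptyset)^2/a$. By Lemma~\ref{lem:flow}(ii), $R=\mathcal T(f)\ge s/(864n)$. Taking $s=\lfloor m/1536\rfloor$ and $N=64s^2$, and rescaling by $\kappa$, proves the converse in Corollary~\ref{cor}.
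\end{example}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We have $d_\tau\le\ln(e+m)+\min\{m,\ln\tau\}$. So it is enough to attain, up to a constant, each of
\[
\sqrt{bt}+at,\qquad a\ln(e+m),\qquad a\min\{m,\ln\tau\},
\]
and then to use the example for the largest. Example~\ref{ex:conf} attains the first. The second is at most $Cat$ unless $m$ is large, and then Example~\ref{ex:log} attains it. The third is at most $Cat$ unless $s=\lfloor\min\{m,\ln\tau\}/1536\rfloor$ is positive, and then we use Example~\ref{ex:square}. For finite $\tau$ take $N=4s$. By \eqref{eq:choices}, the trace is at most $16^s\le\tau$, and the sample is balanced with probability at least $(8s)^{-1/2}\ge\delta_\tau$. For $\tau=\infty$ take $N=64s^2$.

For Remark~\ref{rem:window}, take $N=64s^2$ for finite $\tau$ as well, with $s=\lfloor c\min\{m,\ln\tau/\ln\ln(e^2\tau)\}\rfloor$. For small $c$ this ensures $(64es)^s\le\tau$.
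\end{proof}

\section{Conclusion}

We have determined the worst-case order of the generalization gap of regularized least squares with operator-valued kernels, as a function of the sample size, the regularization, the confidence level and the trace. The trace is irrelevant when $\lambda\ge\kappa^2/n$, and it is always irrelevant for separable kernels. For nonseparable kernels and weaker regularization it enters through its logarithm, until the gap reaches the order $a\min\{a,n\}$.

We have not tried to optimize the constants. The exact order in the range of confidence levels described in Remark~\ref{rem:window} remains open. Our argument also depends on the linearity of the normal equations, and it would be interesting to know whether the same bounds hold for other smooth losses.

\appendix

\section{Proof of Lemma~\ref{lem:word}}\label{app:word}

Write $M=M_H$, assume $\|u\|\le1$, and put
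\[
\beta_i=\|M^kG_i^*\|_\HS^2 .
\]
If $H=H_0\otimes I$, then $M$, $G_i$, $\Pi_i$ and $D$ all have the form $X\otimes I$, and the Hilbert--Schmidt norm of such an operator means that of $X$. In both settings this norm dominates the operator norm, and $\|G_i\|_\HS^2\le\tau\le2^k$. Applying \eqref{eq:degree} to each column of $G_i^*$, we have
\begin{equation}\label{eq:beta}
\beta_i\le\tau,\qquad\E\beta_i\le(4hk)^k\tau .
\end{equation}
We first show that a word cannot concentrate on the rare coordinates $i$ where $\beta_i$ is large. We then deduce the lemma from \eqref{eq:ibp}.

\subsection{Two Tools}

The \emph{weights} of a word $\psi$ of length $r$ with stages $\psi_j$ are the functions $w_l=4r\sum_{j<r}\|\Pi_l\psi_j\|^2$. For all sign vectors $\epsilon,\epsilon'$ they satisfy
\begin{equation}\label{eq:hybrid}
\|\psi(\epsilon')-\psi(\epsilon)\|^2\le\sum_{l:\,\epsilon_l\ne\epsilon_l'}w_l(\epsilon),\qquad\sum_lw_l\le4r^2\|\psi_0\|^2 .
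\end{equation}
This is the hybrid argument. With primes denoting values at $\epsilon'$, we have
\[
\psi_j'-\psi_j=U_jD'(\psi'_{j-1}-\psi_{j-1})+U_j(D'-D)\psi_{j-1}.
\]
So $\|\psi'-\psi\|\le\sum_{j<r}\|(D'-D)\psi_j\|$, and the Cauchy--Schwarz inequality gives \eqref{eq:hybrid}. Summing over columns, the same holds for words that start from a Hilbert--Schmidt operator.

\begin{lemma}\label{lem:coupling}
Let $\psi$ and $f$ be Hilbert-valued functions on a discrete cube, with $\deg\psi\le r$. Suppose that $\|f(\epsilon')-f(\epsilon)\|^2\le\sum_{l:\epsilon_l\ne\epsilon'_l}v_l(\epsilon)$ for nonnegative functions $v_l$. Then
\[
\E\big[\|\psi\|^2\|f\|^2\big]\le\E\|\psi\|^2\,\Big(2\E\|f\|^2+4\big(r\,\E\textstyle\sum_lv_l^2\big)^{1/2}\Big).
\]
\end{lemma}

\begin{proof}
Assume $\E\|\psi\|^2=1$, and let $Y$ have density $\|\psi\|^2$ with respect to the uniform measure. Then
\[
\E[Y_l\mid(Y_j)_{j\ne l}]=\frac{2\ip{\E_l\psi}{\partial_l\psi}}{\|\E_l\psi\|^2+\|\partial_l\psi\|^2},
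\]
and the denominator is the density of $(Y_j)_{j\ne l}$. So this conditional mean has second moment at most $4\|\partial_l\psi\|_2^2$. Put $\mu_l=\E[Y_l\mid Y_1,\dots,Y_{l-1}]$. Jensen's inequality and \eqref{eq:parseval} give $\E\sum_l\mu_l^2\le4r$.

We generate $Y$ one coordinate at a time from a uniform sign vector $\epsilon$ and independent uniform variables $\xi_l\in[0,1]$. Set $Y_l=-\epsilon_l$ if $\epsilon_l\mu_l<0$ and $\xi_l\le|\mu_l|$, and $Y_l=\epsilon_l$ otherwise. This gives the correct conditional means, hence the correct law. Also $\Prob(Y_l\ne\epsilon_l\mid\epsilon,\xi_1,\dots,\xi_{l-1})\le|\mu_l|$. Therefore
\[
\E\|f(Y)\|^2\le2\E\|f(\epsilon)\|^2+2\E\sum_lv_l(\epsilon)|\mu_l|,
\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Words Avoid the Coordinates Where $\beta_i$ Is Large}

\begin{lemma}\label{lem:avoid}
Suppose that $hk\le1$ and $\tau\le2^k$. Every word $\psi$ of length at most $4^k$ with $\|\psi_0\|\le1$ satisfies
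\[
\sum_i\E\big[\beta_i\|\Pi_i\psi\|^2\big]\le(Chk)^{k/7}.
\]
\end{lemma}

\begin{proof}
Put $\eta=(hk)^{k/7}\le1$. The operator $M^kG_i^*$ is a word of length $k$ with stages $H^{1/2}M^jG_i^*$, $j<k$. Its weights are
\[
v_{il}=4k\sum_{j<k}\|G_lM^jG_i^*\|_\HS^2 .
\]
They satisfy $v_{il}=v_{li}$ and $\sum_lv_{il}\le4k^2\tau\le C^k$. Define the deterministic sets $N_i=\{l:\E v_{il}>\eta^5\}$. By symmetry, each $l$ belongs to at most $C^k\eta^{-5}$ of them.

Each $v_{il}$ is the squared norm of a Hilbert-valued polynomial of degree less than $k$. By \eqref{eq:hyper}, $\|v_{il}\|_4\le7^k\E v_{il}$. So $\omega_i=\sum_{l\notin N_i}v_{il}^2$ satisfies
\[
\|\omega_i\|_2\le49^k\sum_{l\notin N_i}(\E v_{il})^2\le C^k\eta^5 .
\]
Let $\mathcal A_i$ be the event that $\E[\beta_i\mid\epsilon_{N_i}]>\eta$ or $\E[\omega_i\mid\epsilon_{N_i}]>\eta^2$. It depends only on the signs $\epsilon_{N_i}$ indexed by $N_i$. By \eqref{eq:beta} and Markov's inequality,
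\[
\Prob(\mathcal A_i)\le C^k\eta^7/\eta+C^k\eta^{10}/\eta^4\le C^k\eta^6 .
\]

Outside $\mathcal A_i$, fix $\epsilon_{N_i}$ and apply Lemma~\ref{lem:coupling} to $\Pi_i\psi$ and $f=M^kG_i^*$, as functions of the remaining signs. Averaging and summing over $i$ gives
\[
\sum_i\E\big[\mathbf 1_{\mathcal A_i^c}\beta_i\|\Pi_i\psi\|^2\big]\le(2+4\cdot2^k)\,\eta\sum_i\E\|\Pi_i\psi\|^2\le C^k\eta .
\]

To treat $\mathcal A_i$, let $\tilde\epsilon$ be obtained from $\epsilon$ by resampling the signs in $N_i$. It is uniform and independent of $\mathcal A_i$. If $w_l$ are the weights of $\psi$, then \eqref{eq:hybrid} gives
\[
\|\Pi_i\psi(\epsilon)\|^2\le2\|\Pi_i\psi(\tilde\epsilon)\|^2+2\sum_{l\in N_i}w_l(\tilde\epsilon).
\]
Using $\beta_i\le\tau$, $\sum_lw_l\le C^k$ and the bound on the overlaps of the sets $N_i$, we get
\[
\sum_i\E\big[\mathbf 1_{\mathcal A_i}\beta_i\|\Pi_i\psi\|^2\big]\le2\tau C^k\eta^6\Big(1+\sum_i\sum_{l\in N_i}\E w_l\Big)\le C^k\eta^6(1+\eta^{-5})\le C^k\eta .\qedhere
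\]
\end{proof}

\subsection{End of the Proof}

Let $Q_j=M^jQ$ and $\gamma_j=\|Q_j\|_2$. The function $Q_{k+1}$ is a word of length $r+k+1\le4^k$. Its stages are those of $Q$, followed by $H^{1/2}Q_0,\dots,H^{1/2}Q_k$. Let $w_i$ be its weights. For $j\le k$ they dominate both $\|G_iQ_j\|^2$ and the weights of $Q_j$. If the superscript $(i)$ denotes flipping $\epsilon_i$, then \eqref{eq:hybrid} gives, for $j\le k$,
\begin{equation}\label{eq:flip}
\|Q_j-Q_j^{(i)}\|\le\sqrt{w_i},\qquad\|G_iQ_j^{(i)}\|\le2\sqrt{w_i}.
\end{equation}
Every stage is itself a word, so Lemma~\ref{lem:avoid} gives $\sum_i\E[\beta_iw_i]\le(Chk)^{k/7}$.

Let $l\in\{k,k+1\}$. Since $M-M^{(i)}=2\epsilon_iG_i^*D_iG_i$, telescoping gives
\[
2\epsilon_i\partial_iQ_l=Q_l-Q_l^{(i)}=M^l(Q-Q^{(i)})+2\epsilon_i\sum_{j<l}M^jG_i^*D_iG_iQ^{(i)}_{l-1-j}.
\]
We have $\|G_iM^l\|\le\sqrt{\beta_i}$. For $|z|\le1$ and $j\ge0$ we have $|z|^j\le16^{-j}+16^k|z|^k$. By the spectral theorem and $h\le1$, it follows that $\|G_iM^jG_i^*\|\le16^{-j}h+16^k\sqrt{\beta_i}$. Together with \eqref{eq:flip}, this yields
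\[
\|G_i\partial_iQ_l\|\le h\sum_{j<l}16^{-j}\|G_iQ^{(i)}_{l-1-j}\|+C^k\sqrt{\beta_iw_i}.
\]
Flipping a sign preserves the uniform measure, so $\sum_i\E\|G_iQ_j^{(i)}\|^2\le\gamma_j^2$. By Minkowski's inequality,
\begin{equation}\label{eq:L}
L(Q_l)\le h\sum_{j<l}16^{-j}\gamma_{l-1-j}+\Delta,\qquad\Delta=(Chk)^{k/14}.
\end{equation}

Write $\gamma_k=\varrho^k$, where $\varrho\le1$, and suppose that $\varrho>1/8$. The numbers $\gamma_j^2$ are the even moments of a measure of mass at most one, namely the averaged spectral measure of $M$ at $Q$. By H\"older's inequality, $\gamma_j\le\varrho^j$ for $j\le k$, and $\gamma_{k+1}\ge\varrho^{k+1}$. So \eqref{eq:L} gives $L(Q_l)\le2h\varrho^{l-1}+\Delta$. By \eqref{eq:ibp},
\[
\gamma_{k+1}^2=\E\ip{Q_{k+1}}{MQ_k}\le L(Q_{k+1})\gamma_k+\gamma_{k+1}L(Q_k).
\]
Multiplying by $\varrho/\gamma_{k+1}$ and using $\varrho\gamma_k\le\gamma_{k+1}$, we obtain $\varrho^{k+2}\le4h\varrho^k+2\Delta$. Since $4h\le2^{-7}\le\varrho^2/2$,
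\[
8^{-k-2}<\varrho^{k+2}\le4\Delta\le4(Cc_0)^{k/14}.
\]
If $c_0$ is a small enough universal constant, this is false for every $k\ge1$. Hence $\gamma_k\le8^{-k}$. \qed

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

Let $\alpha=|A|$. For $j<s$ we have $N/2-j\ge N/4$, so the ratio $(\alpha-j)/(N/2-j)$ is within $1/(2s)$ of $1$. Multiplying these ratios gives
\begin{equation}\label{eq:ratio}
\frac{B_k}2\le\binom\alpha k\le2B_k,\qquad0\le k\le s .
\end{equation}

(i) Let $f_A(S)=\mathbf 1\{S\subset A\}/\binom\alpha{|S|}$. It satisfies \eqref{eq:flow}, because $(\alpha-k)\binom\alpha k=(k+1)\binom\alpha{k+1}$. Subsets of $A$ meet no training input, so $\mathcal S(f_A)=0$. By \eqref{eq:ratio}, $\|f_A\|^2\le1+2\sum_{k=1}^s(ks)^{-1/2}\le6$.

(ii) We may assume $f(\emptyset)=1$. Let $u_k$ be the sum of $f(S)$ over the $k$-element subsets of $A$, so that $u_0=1$. Let $\mathcal N_k$ be the family of $k$-element sets with exactly one element outside $A$. Summing \eqref{eq:flow} over the $(k-1)$-element subsets of $A$ gives
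\[
u_{k-1}-u_k=\frac1k\sum_{S\in\mathcal N_k}f(S).
\]
By \eqref{eq:ratio}, $|\mathcal N_k|\le2NB_{k-1}\le8kB_k$. Put $\mathcal S_k=\rho_k\sum_{S\in\mathcal N_k}f(S)^2$. The Cauchy--Schwarz inequality gives $(u_{k-1}-u_k)^2\le8\sqrt{s/k}\,\mathcal S_k$. Every set in $\mathcal N_k$ meets a training input, so $\sum_k\mathcal S_k\le\mathcal S(f)$. Hence, for every $k\le s$,
\[
(1-u_k)^2\le\Big(\sum_{j=1}^s8\sqrt{s/j}\Big)\mathcal S(f)\le16s\,\mathcal S(f)\le\frac14 .
\]
Thus $u_k\ge1/2$, and by \eqref{eq:ratio}, $\sum_{|S|=k}f(S)^2\ge u_k^2/\binom\alpha k\ge1/(8B_k)$. A new input meets a given $k$-element set with probability $1-2^{-k/n}$, which is at least $k/(2n)$ because $k\le n$. We conclude that
\[
\mathcal T(f)\ge\sum_{k=1}^s\frac k{2n}\cdot\frac1{8\sqrt{ks}}\ge\frac s{24n}.
\]
This proves the lemma. \qed

\end{document}
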